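# On the stability of the Dirichlet-kernel local linear estimator for fixed design regression on the simplex

Claude

*Autonomous unpublished manuscript*

**Abstract.** On the basis of simulations on a planar mesh, Daayeb et al. [*Statistics* (2026)] recommend the Dirichlet-kernel local linear (D-LL) estimator over its Gasser–Müller (D-GM) counterpart for fixed design regression on the $d$-dimensional simplex. The existing theory for the D-LL estimator concerns random designs. It is shown here that, at the optimal level of smoothing, this theory carries over to all quasi-uniform fixed designs if and only if $d\le 4$. For $d\ge5$ it still holds on the regular lattice, but an exponentially small displacement of one point makes the mean integrated squared error (MISE) grow faster than any power of $n$. On smoothly warped lattices, the estimator is inconsistent at the boundary and its smallest MISE is asymptotic to an explicit multiple of $n^{-2/d}(\log n)^{-2}$, so that the D-GM estimator is better by a power of $n$. A small offset in the kernel restores the rate $n^{-4/(d+4)}$ in every dimension.

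## 1. Introduction

Local linear smoothing is valued because it adapts to the design and needs no boundary correction [6, 12]. For evenly spread deterministic points, and a kernel with the same width in all directions, its weights are uniformly stable [9, 15]. Its best-known weakness comes from the gaps in random designs, which can inflate the variance and which call for ridging or interpolation [8, 14].

On the unit interval, Chen combined beta kernels with the Gasser–Müller [3] and local linear [4] constructions. On the simplex, Dirichlet kernels have been used for density estimation [11] and for Nadaraya–Watson regression [2]. Genest and Ouimet [7] introduced the D-LL estimator and gave a MISE expansion for random designs, with the rate $n^{-4/(d+4)}$ in every dimension. Daayeb et al. [5] introduced the D-GM estimator for fixed designs and obtained the same rate for $d\le3$. The D-LL estimator did best in their two-dimensional simulations and the D-GM estimator did worst, and they advise using the former.

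This raises a question that does not seem to have been studied: does the D-LL estimator keep its properties when the design is fixed? There is a reason for doubt. Next to a facet, a Dirichlet kernel with smoothing parameter $b$ has width $b^{1/2}$ along the facet but only $b$ across it. If $b\asymp n^{-2/(d+4)}$ and $d\ge5$, the second width is much smaller than the spacing $n^{-1/d}$ of the design. Nearly all the weight then falls on one layer of points, from which the slope across the facet must be estimated.

Liu, He and Tsai [10] showed that when data lie exactly on a curved hypersurface, the least-squares slope in the normal direction is governed by curvature. The limiting bias in Corollary 4.3 is a Gaussian-weighted analog of their formula. Here, however, the design fills the simplex. The risk is decided by a competition between the curvature of the first layer and the exponentially small weight of the second.

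The first aim of this paper is to determine when the D-LL estimator fails and what its best MISE then is. The second is to repair it. Notations and assumptions are given in Sections 2 and 3, and the results in Section 4. Appendix A contains the proofs, which use three lemmas from Appendix B.

## 2. Definitions and notations

Fix $d\ge2$ and let $\mathcal S_d=\{\mathbf s\in[0,1]^d:\|\mathbf s\|_1\le1\}$. With $s_0=1-\|\mathbf s\|_1$, the barycentric coordinates of $\mathbf s$ are $s_0,\dots,s_d$, and the facets are $F_j=\{s_j=0\}$. The observations are
$$Y_i=m(\mathbf x_i)+\varepsilon_i,\qquad i\in[n]=\{1,\dots,n\},$$
where the points $\mathbf x_i\in\mathrm{Int}(\mathcal S_d)$ are fixed and the errors are uncorrelated, with mean zero and variances $\sigma^2(\mathbf x_i)$.

Let $\kappa_{\mathbf s,b}$ be the Dirichlet density proportional to $\prod_{j=0}^dx_j^{s_j/b}$. The D-GM estimator is $\hat m^{\rm GM}_{b}(\mathbf s)=\sum_iY_i\int_{B_i}\kappa_{\mathbf s,b}$, where $B_i$ is the Voronoi cell of $\mathbf x_i$ in $\mathcal S_d$.

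Given an *offset* $a\ge0$, let $\hat m_{b,a}(\mathbf s)$ be the value at $\mathbf s$ of the affine function $p$ that minimizes
$$\sum_{i=1}^n\{Y_i-p(\mathbf x_i)\}^2\prod_{j=0}^d(x_{i,j}+a)^{(s_j+a)/b}.\tag{2.1}$$
The D-LL estimator is $\hat m^{\rm LL}_b=\hat m_{b,0}$. One has $\hat m_{b,a}(\mathbf s)=\sum_i\ell_iY_i$, where the weights *reproduce* affine functions: $\sum_i\ell_ip(\mathbf x_i)=p(\mathbf s)$ for every affine $p$. Writing $R_m(\mathbf x)=m(\mathbf x)-m(\mathbf s)-\nabla m(\mathbf s)^\top(\mathbf x-\mathbf s)$, it follows that
$$\mathsf{Bias}\{\hat m_{b,a}(\mathbf s)\}=\sum_i\ell_iR_m(\mathbf x_i),\qquad \mathsf{Var}\{\hat m_{b,a}(\mathbf s)\}=\sum_i\ell_i^2\sigma^2(\mathbf x_i).\tag{2.2}$$
The MISE is the integral over $\mathcal S_d$ of the squared bias plus the variance. With $f$ the design density, set $A(\mathbf s)=\mathrm{diag}(\mathbf s)-\mathbf s\mathbf s^\top$ and
$$g=\tfrac12\mathrm{tr}(A\nabla^2m),\qquad \psi(\mathbf s)=\{(4\pi)^ds_0\cdots s_d\}^{-1/2},\qquad v=\psi\sigma^2/f.$$

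Two families of designs play a special role. For $M\in\mathbb N$, let $h=1/\{M+(d+1)/2\}$. The *regular lattice* consists of the points with barycentric coordinates $h(k_j+1/2)$, where $k_0,\dots,k_d$ are nonnegative integers with sum $M$. It is an interior version of Scheffé's design [13], and is similar to the mesh used in [5]. Here $n=\binom{M+d}{d}$ and $h\sim(d!\,n)^{-1/d}$.

Next, let $\Theta$ be a smooth diffeomorphism of the closed simplex with barycentric coordinates $\Theta_j(\mathbf x)=x_j/\phi_j(\mathbf x)$, where each $\phi_j$ is smooth and positive. The preimage of the regular lattice under $\Theta$ is called a *warped lattice*. This is the analog of placing univariate design points at the quantiles of a density. Its points satisfy
$$x_j=h(k_j+\tfrac12)\,\phi_j(\mathbf x),\qquad j=0,\dots,d.\tag{2.3}$$
The points with a given value of $k_j$ form a *layer*, and $h\phi_j$ is the spacing of the layers next to $F_j$. On the relative interior of $F_j$, define
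$$\Gamma_j=\mathrm{tr}(A\nabla^2\phi_j\,A\nabla^2\phi_j),\qquad \Delta_j=\mathrm{tr}(A\nabla^2\phi_j\,A\nabla^2m).$$
Only derivatives along $F_j$ enter these traces. In particular, $\Gamma_j>0$ exactly where the Hessian of $\phi_j|_{F_j}$ is nonzero. Finally, put
$$\phi^\star=\max_{0\le j\le d}\,\max_{F_j}\phi_j,\qquad b^\star=\frac{2\phi^\star}{3}\,\frac{h}{\log(1/h)}.$$

Limits are taken as $n\to\infty$. The notation $u\ll w$ means $u=O(w)$, and $u\asymp w$ means $u\ll w\ll u$. The positive constants $c,C$ may change from line to line, and $|\cdot|$ is the Euclidean norm.

## 3. Assumptions

In what follows, $h\asymp n^{-1/d}$. For lattices, $h$ is as in Section 2.

- **(A1)** $m\in C^2(\mathcal S_d)$, and $f$ and $\sigma^2$ are continuous and positive on $\mathcal S_d$.
- **(A2)** $a\to0$, $b\to0$ and $nb^{d/2}\to\infty$. The last condition is equivalent to $h^2=o(b)$.
- **(A3)** For some constant $C_0$, every point of $\mathcal S_d$ is within $C_0h$ of a design point, and every ball of radius $h$ contains at most $C_0$ design points.
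- **(A4)** If $\mathbf s\in\mathrm{Int}(\mathcal S_d)$, $r\to0$ and $h=o(r)$, then $(nr^d)^{-1}\sum_i\delta_{(\mathbf x_i-\mathbf s)/r}$ converges vaguely to $f(\mathbf s)$ times Lebesgue measure.
- **(A5)** The design is a warped lattice, $g\not\equiv0$, and $\phi^\star$ is the supremum of $\phi_j(\mathbf y)$ over the pairs $(j,\mathbf y)$ with $\Delta_j(\mathbf y)\ne0$.

The conditions on $b$ in (A2) are those of the random-design theory [7]. Assumptions (A3) and (A4) say that the design is quasi-uniform with local density $f$. They follow from the design assumptions of [5]. They also hold for every warped lattice, with $f=d!\,|\det\nabla\Theta|$.

Assumption (A5) is a nondegeneracy condition, used only in Theorem 4.6 and Corollary 4.7. Its last part holds if $\Delta_j\neq0$ on a dense subset of each facet. For an example, take
$$\Theta_j(\mathbf x)=\frac{x_j+x_j^2}{1+x_0^2+\dots+x_d^2}.$$
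With $G(x)=x+x^2$, the inverse map is $x_j=G^{-1}(\theta u_j)$, where $\theta$ is the unique solution of $\sum_jG^{-1}(\theta u_j)=1$. It is smooth by the implicit function theorem. On $F_j$, the function $\phi_j=1+\sum_kx_k^2$ is strongly convex, and $\phi^\star=2$. Hence (A5) holds for every $m$ with positive definite Hessian.

## 4. Main results

At interior points, fixed designs behave like random ones.

**Proposition 4.1** (Interior point). *Under (A1)–(A4), for each fixed $\mathbf s\in\mathrm{Int}(\mathcal S_d)$,*
$$\mathsf{Bias}\{\hat m_{b,a}(\mathbf s)\}=b\{g(\mathbf s)+o(1)\},\qquad\mathsf{Var}\{\hat m_{b,a}(\mathbf s)\}=n^{-1}b^{-d/2}\{v(\mathbf s)+o(1)\}.$$

Near a facet they do not. In the next result, $\rho$ is asymptotically the weight of the second layer relative to the first.

**Proposition 4.2** (Point near a facet). *Suppose that (A1) holds, that the design is a warped lattice, and that $h^2=o(b)$ and $b=o(h)$. Let $\mathbf y$ lie in the relative interior of $F_j$, with $\Gamma_j(\mathbf y)>0$. Let $\mathbf s\to\mathbf y$ in such a way that $s_j/\{h\phi_j(\mathbf y)\}\to\tau\in[0,1/4]$, and put $\rho=3^{s_j/b}e^{-h\phi_j(\mathbf s)/b}$. Then*
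$$\mathsf{Bias}\{\hat m^{\rm LL}_b(\mathbf s)\}=-(1-2\tau)\,\frac{\phi_j(\mathbf y)\{\Delta_j(\mathbf y)+o(1)\}}{\Gamma_j(\mathbf y)+8\phi_j^2(\mathbf y)\,\rho/b^2}+O(b).$$
*If moreover $\rho=o(b^2)$, then $\mathsf{Var}\{\hat m^{\rm LL}_b(\mathbf s)\}\gg h^{d-1}b^{-(d+3)/2}$.*

**Corollary 4.3** (Inconsistency). *Let $d\ge5$ and $b\asymp n^{-2/(d+4)}$. Suppose that (A1) holds and that the design is a warped lattice with $\Gamma_j(\mathbf y)>0$ for some $j$ and $\mathbf y$. Then*
$$\mathsf{Bias}\{\hat m^{\rm LL}_b(\mathbf y)\}\to-\frac{\phi_j(\mathbf y)\Delta_j(\mathbf y)}{\Gamma_j(\mathbf y)},\qquad\mathsf{Var}\{\hat m^{\rm LL}_b(\mathbf y)\}\to\infty,\qquad\mathrm{MISE}(\hat m^{\rm LL}_b)\gg n^{-1/(d+4)}.$$

For general designs, stability is governed by the quantity
$$\Omega=\frac{h^2}{b(h+a)},$$
which equals $h/b$ for the D-LL estimator.

**Theorem 4.4** (MISE; stable cases). *Under (A1)–(A4), one has $\mathrm{MISE}(\hat m_{b,a})\ll e^{C\Omega}(b^2+n^{-1}b^{-d/2})$. Furthermore,*
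$$\mathrm{MISE}(\hat m_{b,a})=b^2\int_{\mathcal S_d}g^2+n^{-1}b^{-d/2}\int_{\mathcal S_d}v+o(b^2+n^{-1}b^{-d/2})\tag{4.1}$$
*in each of the following cases:*

*(i) $a=0$ and $b\ge Kh/\log n$, where $K$ is a sufficiently large constant;*

*(ii) $a\asymp h^2/b$;*

*(iii) $a=0$ and the design is the regular lattice.*

**Remark 1.** Case (i) covers $b\asymp n^{-2/(d+4)}$ exactly when $d\le4$. Case (ii) is the repair. With $a=n^{-2/d}/b$, the rate $n^{-4/(d+4)}$ and the random-design constants of [7] are attained in every dimension, at no extra computational cost. The repair amounts to adding a pseudo-count $a$ to every part of every composition, which keeps the kernel at least as wide as the design spacing. Note also that $g$ lacks the gradient term present in the bias of the D-GM estimator [5].

Case (iii) depends on the layers being exactly flat, as the next result shows.

**Theorem 4.5** (MISE; one displaced point). *Suppose that (A1) and (A2) hold and that $\Omega\ge32\log n$. One point of the regular lattice can be moved by a distance $he^{-\Omega/8}$ so that, for all large $n$,*
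$$\mathrm{MISE}(\hat m_{b,a})\ge e^{\Omega/5}.$$
*In particular, if $d\ge5$ and $b\asymp n^{-2/(d+4)}$, such a design gives $\mathrm{MISE}(\hat m^{\rm LL}_b)\ge\exp\{c\,n^{(d-4)/(d(d+4))}\}$.*

**Remark 2.** The displaced lattice satisfies (A3) and (A4). Hence the exponent in the first bound of Theorem 4.4 has the right order. For $d\ge5$ and $b\asymp n^{-2/(d+4)}$, the offset in case (ii) cannot be reduced by more than a factor of order $\log n$.

The main result shows that on warped lattices the loss cannot be avoided by retuning $b$. The MISE has a sharp transition at $b^\star$.

**Theorem 4.6** (MISE; warped lattices). *Let $d\ge5$, suppose that (A1) and (A5) hold, and let $b\to0$.*

*(i) If $\limsup b/b^\star<1$, then $\mathrm{MISE}(\hat m_b^{\rm LL})\gg h^{2-\delta}$ for some $\delta>0$.*

*(ii) If $\liminf b/b^\star>1$, then $\mathrm{MISE}(\hat m_b^{\rm LL})\sim b^2\int_{\mathcal S_d}g^2$.*

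*Moreover,*
$$\inf_{0<b\le1/\log n}\mathrm{MISE}(\hat m_b^{\rm LL})\sim\left\{\frac{2d\,\phi^\star}{3\,(d!)^{1/d}}\right\}^2\frac{n^{-2/d}}{(\log n)^2}\int_{\mathcal S_d}g^2.\tag{4.2}$$

By Theorem 4.4(i), the order $n^{-2/d}(\log n)^{-2}$ is attainable for every design satisfying (A3) and (A4). It is therefore the exact worst-case rate of the D-LL estimator when $d\ge5$. The ranking found in [5] is then reversed.

**Corollary 4.7** (Comparison). *Under the hypotheses of Theorem 4.6,*
$$\frac{\inf_{0<b\le1/\log n}\mathrm{MISE}(\hat m_b^{\rm GM})}{\inf_{0<b\le1/\log n}\mathrm{MISE}(\hat m_b^{\rm LL})}\ll n^{-2/(9d)}(\log n)^2.$$

**Remark 3.** These results do not conflict with the simulations in [5], where $d=2$. They are asymptotic, and $h/b$ grows slowly at the usual level of smoothing. No claim is made about the sample size at which the failure becomes visible. Smoothing parameters that depend on the responses or on $\mathbf s$ are not covered.

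## Appendix A. Proofs of the main results

Let $H(t,x)=\int_t^x(1-t/u)\,du=x-t-t\log(x/t)$, with $H(0,x)=x$. This function is convex in $x$, and
$$\frac{(x-t)^2}{2\max(t,x)}\le H(t,x)\le\frac{(x-t)^2}{2\min(t,x)},\qquad H(t,x)\le x-t\ \text{ if }x\ge t.\tag{A.1}$$
Because $\sum_{j=0}^d(x_j-s_j)=0$, the kernel in (2.1) is proportional to
$$W(\mathbf x)=\exp\Big(-\frac1b\sum_{j=0}^dH_j\Big),\qquad H_j=H(s_j+a,x_j+a).$$
Permuting the barycentric coordinates is an affine, volume-preserving map. It leaves (2.1) unchanged and affects (A3) only through $C_0$, so the coordinates may be relabeled freely. The boundary zone $E=\{\mathbf s:\min_{0\le j\le d}s_j\le h^2/b\}$ satisfies
$$\int_E1\ll h^2/b,\qquad\int_E\psi\ll(h^2/b)^{1/2}.\tag{A.2}$$

### A.1. Proof of Proposition 4.1

Put $\mathbf z=(\mathbf x-\mathbf s)/\sqrt b$. By (A.1), $W\le e^{-|\mathbf z|^2/4}$, and $W\to\exp\{-\mathbf z^\top A(\mathbf s)^{-1}\mathbf z/2\}$ locally uniformly in $\mathbf z$. Sums over the design, divided by $nb^{d/2}$, therefore converge to $f(\mathbf s)$ times the corresponding integrals. This follows from (A4), with (A3) controlling the tails.

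In particular, the weighted Gram matrix of $(1,\mathbf z)$, divided by $nb^{d/2}$, converges to a positive multiple of $\mathrm{diag}\{1,A(\mathbf s)\}$. Let $\varphi$ be the $\mathcal N\{0,A(\mathbf s)\}$ density. Then $nb^{d/2}\ell_i=\varphi(\mathbf z_i)/f(\mathbf s)+o(1)$ locally uniformly, and $nb^{d/2}|\ell_i|\ll e^{-|\mathbf z_i|^2/5}$. Both claims follow from (2.2), since $\det A(\mathbf s)=s_0\cdots s_d$ and so $\int\varphi^2=\psi(\mathbf s)$. ∎

### A.2. Proof of Proposition 4.2

Take $j=1$, and drop this index from $\phi$, $\Gamma$, $\Delta$ and the layer number $k$. Put
$$\mathbf z=\frac{(x_l-s_l)_{l=2}^d}{\sqrt b},\qquad\zeta=\frac h{\sqrt b}\to0,\qquad N'=\zeta^{-(d-1)},\qquad t_k=h(k+\tfrac12)\phi(\mathbf s).$$
Let $A'$ be $A(\mathbf y)$ without its first row and column. On layer $k$, one has $|\mathbf x-\mathbf s|\ll\sqrt b\,|\mathbf z|+h(k+1)$.

*Step 1: the weights of the layers.* By (A.1), the factors of $W$ with index other than $1$ have product at most $e^{-|\mathbf z|^2/2}$. On layers $0$ and $1$, this product converges locally uniformly to $\exp(-\mathbf z^\top A'^{-1}\mathbf z/2)$.

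For the remaining factor, write $W_1=\exp[-\{H(s_1,x_1)-H(s_1,t_0)\}/b]$. If $k\le1$, then $|x_1-t_k|\ll h|\mathbf x-\mathbf s|$ by (2.3), and $H(s_1,\cdot)$ has bounded derivative between $x_1$ and $t_k$. Since $H(s_1,t_1)-H(s_1,t_0)=h\phi(\mathbf s)-s_1\log3$,
$$W_1=\rho^k\exp[O\{\zeta(1+|\mathbf z|)\}]\qquad(k\le1).$$
If $k\ge2$, then
$$x_1-t_1=h(k-1)\phi(\mathbf x)+\tfrac32h\{\phi(\mathbf x)-\phi(\mathbf s)\}\ge chk-Ch\sqrt b\,|\mathbf z|.$$
The convex function $H(s_1,\cdot)$ has slope in $[1/2,1]$ at $t_1$, so
$$W_1\le\rho\exp(-ckh/b+C\zeta|\mathbf z|)\qquad(k\ge2).$$

By (A3), layer $k$ has $O\{(k+1)N'\}$ points with $\mathbf z$ in a given unit cube. Layers $0$ and $1$ are, up to $O(h)$, the image of the same $(d-1)$-dimensional lattice under the diffeomorphism $\Theta^{-1}|_{F_1}$. Their counting measures in $\mathbf z$, divided by $N'$, thus converge vaguely to the same positive multiple of Lebesgue measure.

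Let $\mathsf P$ be the probability measure on the design that is proportional to $W$, and let $\langle\cdot,\cdot\rangle$ be the inner product of $L^2(\mathsf P)$. Since $h/b\to\infty$ and $\rho\to0$, the estimates above give three facts:

- $\mathsf P(k=1)\sim\rho$.
- Given $k=0$, or given $k=1$, the vector $\mathbf z$ converges to $\mathcal N(0,A')$ in law and with all moments.
- For each $q\ge0$, the $\mathsf P$-integral of $(k+|\mathbf z|)^q$ over $\{k\ge2\}$ is $o(\rho)$.

*Step 2: the regression.* Consider the affine function
$$u(\mathbf x)=x_1/h-\tfrac12\{\phi(\mathbf s)+\nabla\phi(\mathbf s)^\top(\mathbf x-\mathbf s)\}.$$
Together with $1$ and $\mathbf z$, it spans the affine functions. By (2.3), $u=k\phi+R_\phi/2$ on the design. Let $\Pi$ be the orthogonal projection onto the span of $1$ and $\mathbf z$, and let $Q=I-\Pi$. Then
$$\ell_i=\mathsf P(\mathbf x_i)\Big\{\pi(\mathbf z_i)+\frac{(Qu)(\mathbf s)\,(Qu)(\mathbf x_i)}{\langle Qu,Qu\rangle}\Big\},\tag{A.3}$$
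where $\pi$ is affine with bounded coefficients.

Let $\Phi$ and $\Psi$ be the Hessians of $\phi$ and $m$ at $\mathbf y$ in the variables $x_2,\dots,x_d$. Both $R_\phi$ and $R_m$ are $O\{b(1+k+|\mathbf z|)^2\}$. In $L^2(\mathsf P)$,
$$R_\phi/b=\tfrac12\mathbf z^\top\Phi\mathbf z+o(1),\qquad R_m/b=\tfrac12\mathbf z^\top\Psi\mathbf z+o(1).$$
The coefficients of $\Pi(k\phi)$ are $O(\rho)$, and those of $\Pi R_\phi$ and $\Pi R_m$ are $O(b)$. Hence $(Qu)(\mathbf s)\to(\tau-1/2)\phi(\mathbf y)$, and both $\langle k\phi,QR_\phi\rangle$ and $\langle k\phi,QR_m\rangle$ are $O(\rho b)$.

Under $\mathcal N(0,A')$, the forms $\mathbf z^\top\Phi\mathbf z$ and $\mathbf z^\top\Psi\mathbf z$ are uncorrelated with $\mathbf z$. Their covariance is $2\Delta(\mathbf y)$, and the first has variance $2\Gamma(\mathbf y)$. Consequently,
$$\langle Qu,Qu\rangle\sim\rho\,\phi^2(\mathbf y)+\frac{b^2}8\Gamma(\mathbf y),\qquad\langle Qu,R_m\rangle=\frac{b^2}4\{\Delta(\mathbf y)+o(1)\}+O(\rho b).$$
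Since $\langle\pi,R_m\rangle=O(b)$, the bias formula follows from (2.2) and (A.3).

Suppose now that $\rho=o(b^2)$. On layer $0$, locally uniformly in $\mathbf z$, one has $\mathsf P(\mathbf x_i)\asymp1/N'$ and $Qu=(b/4)\{\mathbf z^\top\Phi\mathbf z-\mathrm{tr}(A'\Phi)+o(1)\}$. As $\Phi\ne0$, (A.3) gives $|\ell_i|\gg1/(N'b)$ for $\gg N'$ indices. The variance is therefore $\gg1/(N'b^2)=h^{d-1}b^{-(d+3)/2}$. ∎

By passing to subsequences, one sees that these estimates are uniform over the points $\mathbf y+s_1\mathbf e_1$ with $0\le s_1\le h\phi(\mathbf y)/4$ and $\mathbf y$ in a compact subset of $\{\Gamma>0\}$.

### A.3. Proof of Corollary 4.3

Here $h/b$ grows like a positive power of $n$, so $\rho=o(b^2)$. Also $h^{d-1}b^{-(d+3)/2}\asymp\sqrt b/h\to\infty$. Proposition 4.2 with $\mathbf s=\mathbf y$ gives the first two claims. The variance bound holds uniformly on a set of volume $\asymp h$, so the MISE is $\gg\sqrt b\asymp n^{-1/(d+4)}$. ∎

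### A.4. Proof of Theorem 4.4

The general bound follows by integrating Lemma B.2. Outside $E$, that lemma gives $\mathsf{Bias}^2\ll b^2$ and $\mathsf{Var}\ll n^{-1}b^{-d/2}\psi$. By Proposition 4.1 and dominated convergence, the integral over $\mathcal S_d\setminus E$ has the expansion (4.1).

By Lemma B.2 and (A.2), the integral over $E$ is
$$\ll e^{C\Omega}(h^2/b)^{1/2}(b^2+n^{-1}b^{-d/2}).$$
In case (i), $e^{C\Omega}\le n^{C/K}$ and $h^2/b\ll n^{-1/d}\log n$, so this is negligible once $K>2dC$. In case (ii), $\Omega$ is bounded and $h^2/b\to0$. In case (iii), $\Omega\le1$ when $b\ge h$, and Lemma B.3(i) removes the factor $e^{C\Omega}$ when $b\le h$. ∎

### A.5. Proof of Theorem 4.5

Let $\eta=e^{-\Omega/8}$. Choose a lattice point $\mathbf x_*$ with $k_1=0$ within $O(h)$ of the center of $F_1$, and move it to $\mathbf x_*+\eta h\mathbf e_1$. Consider the points $\mathbf s$ with $0\le s_1\le h/4$ and $|s_j-x_{*,j}|\le h$ for $2\le j\le d$. They form a set of volume $\asymp1/n$.

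The moved point and the points $\mathbf x_*\pm h\mathbf e_j$, $2\le j\le d$, carry reproducing weights of size $O(1/\eta)$. At all these points $W\gg\exp\{-H(s_1+a,h+a)/b\}$, by (A.1) and $h^2=o(b)$. At points with $k_1\ge1$, one has $W\le\exp\{-H(s_1+a,3h/2+a)/b\}$. The two exponents differ by
$$\frac1b\int_h^{3h/2}\frac{t-s_1}{t+a}\,dt\ge\frac38\,\Omega.$$
Lemma B.1 gives $|\ell_i|\ll\eta^{-1}e^{-3\Omega/16}\le n^{-2}$ whenever $k_1\ge1$.

Now reproduce the affine function $x_1/h-1/2$. It equals $\eta$ at the moved point and $k_1$ at every other design point. If $\ell_*$ is the weight of the moved point, then
$$\eta\ell_*+O(n\cdot h^{-1}\cdot n^{-2})=s_1/h-1/2\le-1/4.$$
Hence $|\ell_*|\gg1/\eta$, and the MISE is $\gg n^{-1}e^{\Omega/4}\ge n^{3/5}e^{\Omega/5}$. ∎

### A.6. Proof of Theorem 4.6

By passing to subsequences, the ranges of $b$ below can be treated separately.

*Part (i), $b\le h^{2-1/d}$.* Let $\mathbf s$ range over a closed ball in $\mathrm{Int}(\mathcal S_d)$. For a large constant $L$, choose design points within $C_0h$ of $\mathbf s$ and of each $\mathbf s+Lh\mathbf e_j$. They carry bounded reproducing weights, and $W\ge e^{-Ch^2/b}$ at these points.

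Put $r=h^{1-1/d}$. If $|\mathbf x_i-\mathbf s|\ge r$, then $W(\mathbf x_i)\le e^{-r^2/(2b)}$, so Lemma B.1 gives $|\ell_i|\ll\exp(-h^{-1/d}/5)$. The weights of the remaining $O(1/h)$ points thus sum to $1+o(1)$. By the Cauchy–Schwarz inequality, the variance is $\gg h$, and so is the MISE.

*Part (i), $h^{2-1/d}\le b\le(1-\epsilon)b^\star$.* By (A5), the relative interior of some facet, say $F_1$, contains a closed ball $D$ on which $\Delta_1\ne0$ and $\phi_1>(1-\epsilon/2)\phi^\star$. Then $\Gamma_1>0$ on $D$. The points $\mathbf y+s_1\mathbf e_1$ with $\mathbf y\in D$ and $0\le s_1\le b$ form a set of volume $\asymp b$. On this set, Proposition 4.2 gives
$$|\mathsf{Bias}|\ge c\min(1,b^2/\rho)-Cb,\qquad\rho\le3\exp\{-(1-\epsilon/2)\phi^\star h/b\}.$$
If $b\le h/\log^2(1/h)$, then $\rho\le b^2$, and the MISE is $\gg b\ge h^{2-1/d}$. Otherwise, the definition of $b^\star$ gives $\rho\ll h^{3/2+2\delta}\ll b^{3/2+\delta}$ for some $\delta\in(0,1/2)$. Then $|\mathsf{Bias}|\gg b^{1/2-\delta}$, and the MISE is $\gg b^{2-2\delta}\gg h^{2-\delta}$.

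*Part (ii).* Since $d\ge5$ and $b\gg h/\log n$, one has $n^{-1}b^{-d/2}=o(b^2)$. In view of Theorem 4.4(i), it may be assumed that $b\asymp h/\log n$. The integral over $\mathcal S_d\setminus E$ was evaluated in Section A.4. By Lemma B.3(ii) and (A.2), the integral over $E$ is
$$\ll h^{2\delta-1}\big\{b^2(h^2/b)+n^{-1}b^{-d/2}(h^2/b)^{1/2}\big\}\ll(\log n)^Ch^{2\delta}\big\{h^2+h^{(d-1)/2}\big\}=o(b^2).$$

*Proof of (4.2).* The right-hand side is asymptotic to $(b^\star)^2\int g^2$. Part (ii) with $b=\theta b^\star$ and $\theta\downarrow1$ gives the upper bound. For the lower bound, consider any sequence $b\to0$ with $b/b^\star\to\theta\in[0,\infty]$. If $\theta<1$, apply part (i). If $\theta\ge1$, Proposition 4.1 and Fatou's lemma give $\liminf\mathrm{MISE}/b^2\ge\int g^2$. ∎

### A.7. Proof of Corollary 4.7

Take $b=h^{10/9}$. By (4.2), it suffices to show that $\mathrm{MISE}(\hat m^{\rm GM}_b)\ll h^{20/9}$.

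By [11, Lemma 1], $\int\kappa_{\mathbf s,b}^2\ll b^{-d/2}\psi(\mathbf s)$ uniformly in $\mathbf s$. The cells have diameter $O(h)$, so the Cauchy–Schwarz inequality bounds the integrated variance by $O(h^db^{-d/2})=O(h^{20/9})$.

Let $\boldsymbol\xi$ have density $\kappa=\kappa_{\mathbf s,b}$. Its first two moments give $\mathsf Em(\boldsymbol\xi)-m(\mathbf s)=O(b)$ uniformly. It remains to bound $T(\mathbf s)=\sum_i\int_{B_i}\{m(\mathbf x_i)-m\}\kappa$, which is always $O(h)$.

Suppose that $\min_js_j\ge2b$, so that $\kappa$ is $C^1$ and vanishes on the boundary. The Lipschitz function $U(\mathbf x)=\min_i|\mathbf x-\mathbf x_i|^2/2$ is $O(h^2)$ and has gradient $\mathbf x-\mathbf x_i$ on $B_i$. Therefore
$$T(\mathbf s)=-\int\kappa\,\nabla m^\top\nabla U+O(h^2)=\int U\,\mathrm{div}(\kappa\nabla m)+O(h^2)\ll h^2\Big(1+\int|\nabla\kappa|\Big).$$
Now $\partial_j\log\kappa=(s_j/x_j-s_0/x_0)/b$, and the beta marginals give
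$$\mathsf E\frac{s_j}{\xi_j}=1+bd,\qquad\mathsf E\frac{s_j^2}{\xi_j^2}=(1+bd)(1+bd-b)\frac{s_j}{s_j-b}.$$
Thus $\mathsf E(s_j/\xi_j-1)^2\ll b/s_j$, and $\int|\nabla\kappa|\ll(b\min_js_j)^{-1/2}$. It follows that $\int T^2\ll h^2b+h^4b^{-1}\log(1/b)=o(h^{20/9})$. ∎

## Appendix B. Technical lemmas

The first lemma is a consequence of the known variational characterization of moving least-squares weights [1, 9].

**Lemma B.1.** *If a vector $\ell^\circ$ supported on $I\subseteq[n]$ reproduces affine functions at $\mathbf s$, then for every $i\in[n]$,*
$$|\ell_i|\le|\ell^\circ|\,\Big\{W(\mathbf x_i)\big/\min_{l\in I}W(\mathbf x_l)\Big\}^{1/2}.$$

*Proof.* The ratio $\ell_i/W(\mathbf x_i)$ is an affine function of $\mathbf x_i$. Hence $\sum_i(\ell_i^\circ-\ell_i)\ell_i/W(\mathbf x_i)=0$, and so $\sum_i\ell_i^2/W(\mathbf x_i)\le\sum_i(\ell_i^\circ)^2/W(\mathbf x_i)$. ∎

In the rest of this appendix, (A1)–(A3) hold, the bounds are uniform in $\mathbf s$, and the coordinates are labeled so that $s_0\ge1/(d+1)$. For $j\in[d]$, set
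$$\bar r_j=\{b(s_j+a+b)\}^{1/2},\qquad r_j=h+\bar r_j,\qquad z_j=\frac{x_j-s_j}{r_j},\qquad N=\prod_{j=1}^d\frac{r_j}h.$$
Then $r_j\ll\sqrt b$ and $1/N\ll n^{-1}b^{-d/2}\psi(\mathbf s)$. By (A3), every unit cube in the variable $\mathbf z$ contains $O(N)$ design points.

**Lemma B.2.** *Let $\omega=\Omega$ if $\mathbf s\in E$, and $\omega=1$ otherwise. Then*
$$\mathsf{Bias}^2\{\hat m_{b,a}(\mathbf s)\}\ll e^{C\omega}b^2,\qquad\mathsf{Var}\{\hat m_{b,a}(\mathbf s)\}\ll e^{C\omega}/N.$$

*Proof.* Let $w=|x_j-s_j|/\bar r_j\ge|z_j|$. Since $b\le\bar r_j$ and $b(s_j+a)\le\bar r_j^2$, (A.1) gives
$$H_j/b\ge\frac{w^2}{2(1+w)}\ge\frac{|z_j|-1}2,\qquad j\in[d].\tag{B.1}$$

Conversely, let $L$ be a constant and $0\le z_j\le4L$. By (A.1), $H_j/b\ll\min[r_j/b,\ r_j^2/\{b(s_j+a)\}]$. If $h\le\bar r_j$, this is $O(1)$: use the first term when $s_j+a\le b$, and the second otherwise. If $h>\bar r_j$, then $r_j\le2h$. In both cases,
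$$H_j/b\ll1+\frac{h^2}{b\max(h,s_j+a)}\ll1+\omega.\tag{B.2}$$
Also $H_0/b\ll1$ for bounded $\mathbf z$. Thus $W\gg e^{-C\omega}$ on the cube $\mathbf z\in[0,4L]^d$, which lies in $\mathcal S_d$ for large $n$.

By (A3), $L$ can be chosen so that every subcube of side $L$ contains $\gg N$ design points. Let $q$ be affine in $\mathbf z$, and let $\|q\|$ be the norm of its coefficient vector. Changing sign if necessary, suppose that $q$ is nonnegative at the center $\mathbf z^\circ$ of the cube. On the corner subcube of side $L$ toward which $q$ increases,
$$q\ge q(\mathbf z^\circ)+L\sum_j|\partial_jq|\gg\|q\|.$$
The matrix $\mathbf G=N^{-1}\sum_iW(\mathbf x_i)(1,\mathbf z_i)(1,\mathbf z_i)^\top$ therefore has smallest eigenvalue $\gg e^{-C\omega}$. Now $\ell_i$ is the first entry of $N^{-1}W(\mathbf x_i)\mathbf G^{-1}(1,\mathbf z_i)$. By (B.1), $|\ell_i|\ll e^{C\omega}N^{-1}e^{-|\mathbf z_i|/4}$. Since $|R_m|\ll b|\mathbf z|^2$, the claims follow from (2.2). ∎

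The last lemma uses the layer structure of lattices to improve these bounds in the boundary zone.

**Lemma B.3.** *Let $a=0$ and $\mathbf s\in E$. Then $|\mathsf{Bias}\{\hat m^{\rm LL}_b(\mathbf s)\}|\ll\Lambda b$ and $\mathsf{Var}\{\hat m^{\rm LL}_b(\mathbf s)\}\ll\Lambda^2/N$, where*

*(i) $\Lambda=1$, if the design is the regular lattice and $b\le h$;*

*(ii) $\Lambda=h^{\delta-1/2}$ for some $\delta>0$, if the design is a warped lattice, $b\asymp h/\log n$ and $\liminf b/b^\star>1$.*

*Proof.* In case (i), put $\eta=0$ and $\phi_j\equiv1$, and let $\lesssim$ mean $\ll$. In case (ii), put $\eta=b$, and let $\lesssim$ allow an additional factor $(\log n)^C$. Let $J=\{j\in[d]:s_j\le h^2/b\}$, so that $r_j\asymp h$ for $j\in J$.

*Step 1: the weights of the layers.* For $j\in J$ and integers $k\ge0$, set
$$t_{j,k}=h(k+\tfrac12)\phi_j(\mathbf s),\qquad V_j(k)=e^{-H(s_j,t_{j,k})/b}.$$
The sequence $V_j$ is log-concave. Let it be largest at $k_j^*$ and second largest at a neighbor $k_j'$. Put $v_j=V_j/V_j(k_j^*)$ and $\rho_j=v_j(k_j')$. Then $|t_{j,k_j^*}-s_j|\ll h$, and $V_j(k_j^*)\ge e^{-Ch/b}$ by (A.1).

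The derivative of $t\mapsto H(s_j,t)/b$ is $(1-s_j/t)/b$. It is at most $1/b$. When $|t-s_j|\ge h$, its modulus is at least $h/\{b(s_j+h)\}\ge1/(2h)$. Hence
$$\rho_j\ge e^{-h\phi_j(\mathbf s)/b},\qquad v_j(k)\ll\rho_je^{-c|k-k_j^*|}\quad(k\ne k_j^*).\tag{B.3}$$
In case (ii), $\phi_j(\mathbf s)\le\phi^\star+o(1)$, so $\rho_j\ge h^{3/2-2\delta}$ for some $\delta\in(0,1/4)$. In both cases, $\eta\le\min_j\rho_j^{1/2}$.

*Step 2: an adapted basis.* For $j\in J$, define the affine function
$$u_j(\mathbf x)=x_j/h-(k_j^*+\tfrac12)\{\phi_j(\mathbf s)+\nabla\phi_j(\mathbf s)^\top(\mathbf x-\mathbf s)\}.$$
Since $h\nabla u_j=\mathbf e_j+o(1)$, these functions, together with $1$ and the $z_l$ for $l\in[d]\setminus J$, form a basis of the affine functions. One has $|u_j(\mathbf s)|\ll1$. By (2.3), on the design,
$$u_j=(k_j-k_j^*)\phi_j+(k_j^*+\tfrac12)R_{\phi_j}.$$

Put $\widetilde W=W/\prod_{j\in J}V_j(k_j^*)$, and let $W^\circ$ be the product of the factors of $W$ with index in $\{0,\dots,d\}\setminus J$. Then
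$$\widetilde W\asymp W^\circ\prod_{j\in J}v_j(k_j),\qquad|u_j-(k_j-k_j^*)\phi_j|\lesssim\eta,\qquad|z_j|\ll1+|k_j-k_j^*|\quad(j\in J).\tag{B.4}$$
In case (i), this is immediate at every design point. In case (ii), it holds when $|\mathbf z|\le\log^2n$. Indeed, in that range $|\mathbf x-\mathbf s|\lesssim\sqrt b$ and $x_j,s_j\lesssim h$. Both $|x_j-t_{j,k_j}|$ and $|H(s_j,x_j)-H(s_j,t_{j,k_j})|$ are then $\lesssim h\sqrt b$, and hence $o(b)$.

From (B.1), (B.3) and (B.4), there is a constant $c_1\in(0,1/4)$ such that, for distinct $j,l\in J$,
$$\widetilde W\ll e^{-c_1|\mathbf z|},\qquad\widetilde W|u_j|\lesssim(\rho_j+\eta)e^{-c_1|\mathbf z|},\qquad\widetilde W|u_ju_l|\lesssim(\rho_j+\eta)(\rho_l+\eta)e^{-c_1|\mathbf z|}.\tag{B.5}$$
In case (ii), these bounds also hold when $|\mathbf z|>\log^2n$, because there $\widetilde W\le n^Ce^{-|\mathbf z|/2}\le n^{-10}e^{-|\mathbf z|/4}$ and $|u_j|\ll1/h$.

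*Step 3: a first bound on the fit.* Take any data $w_1,\dots,w_n$ with
$$N^{-1}\sum_iw_i^2e^{-c_1|\mathbf z_i|}\ll1.\tag{B.6}$$
Use the inner product with weights $\widetilde W(\mathbf x_i)/N$. Write the fitted function as $p=q+\sum_{j\in J}\gamma_ju_j$, where $q$ is affine in the $z_l$ with $l\notin J$. Put $\gamma=\max_j|\gamma_j|$. By (B.5), $\langle p,p\rangle\le\langle w,w\rangle\ll1$.

Call a *sheet* the set of design points with prescribed values $k_j\in\{k_j^*,k_j'\}$ for all $j\in J$. Let $\mathbf x$ have $z_j=0$ for $j\in J$ and its other coordinates $z_l$ bounded. For $j\in J$, $\Theta_j(\mathbf x)$ differs by $O(h)$ from the value prescribed by the sheet. Rounding $\Theta(\mathbf x)$ to the lattice, with coordinate $0$ absorbing the change, gives a point of the sheet within $O(h)$ of $\mathbf x$. For large $n$, the constant does not depend on the bound on the $z_l$.

The subcube argument of Lemma B.2 therefore applies on each sheet, in the coordinates $l\notin J$. For these coordinates, the middle expression in (B.2) is $O(1)$. So each sheet contains $\gg N$ points at which $|\mathbf z|\ll1$, $W^\circ\gg1$ and $|q|\asymp\|q\|$.

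Restrict $\langle p,p\rangle$ to these points, first on the sheet $(k_l^*)_{l\in J}$ and then on the sheet in which only $k_j^*$ is replaced by $k_j'$. By (B.4), this gives
$$\|q\|\lesssim1+\eta\gamma,\qquad|\gamma_j|\lesssim\rho_j^{-1/2}+\|q\|+\eta\gamma.$$
The second sheet also gives $\langle u_j,u_j\rangle\gg\rho_j$. Since $\eta(\log n)^C\to0$ and $\eta\le\min_j\rho_j^{1/2}$, it follows that
$$\|q\|\lesssim1,\qquad|\gamma_j|\lesssim\rho_j^{-1/2},\qquad|\gamma_j|(\rho_j+\eta)\lesssim1.$$

*Step 4: the improved bound.* The normal equation for $u_j$ reads
$$\gamma_j\langle u_j,u_j\rangle=\Big\langle w-q-\sum_{l\ne j}\gamma_lu_l,\ u_j\Big\rangle.$$
By (B.5), (B.6) and Step 3, the right-hand side is $\lesssim\rho_j+\eta$ in modulus. Thus $|\gamma_j|\lesssim1+\eta/\rho_j$, and
$$\Big|\sum_i\ell_iw_i\Big|=|p(\mathbf s)|\ll\Lambda.$$
Both $w_i=R_m(\mathbf x_i)/b$ and $w_i=\sqrt N\,\ell_i/|\ell|$ satisfy (B.6). By (2.2), the first choice gives the bias bound and the second gives the variance bound. ∎
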